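# The Exact Warm-Start Threshold of Matrix–Vector Methods for Agnostic Matrix Phase Retrieval

Claude

*Autonomous unpublished manuscript*

***Abstract*—Agnostic matrix phase retrieval (AMPR) asks for a rank-$r$ matrix $M^*\in\mathbb R^{d\times d}$ from $n$ samples $y=f(\langle M^*,X\rangle,\epsilon)$ with an unknown link $f$. The spectrum truncation power iteration (STPower) of Liu, Lu, Zhao and Wang needs an initial matrix correlated with $M^*$. We determine how small this correlation can be for Gaussian measurements, fixed rank, $d\ll n\ll d^2$, and regular second-order links that carry no first-order information. The critical value is $\sqrt{\Gamma d/(\lambda n)}$, where $\lambda$ depends on the link and $\Gamma$ is an explicit function of the extreme singular values of $M^*$. Below it, we construct instances on which every adaptive algorithm needs $\Omega(d^{3/2}/(\sqrt n\log d))$ products with the measurement operator or its adjoint, however much it computes between products. Above it, a link-agnostic algorithm reaches error $O_p(\sqrt{d/n})$ with a bounded number of products, from any start that is independent of the samples. In the worst case over matrices of rank at most $r$, the constant $\Gamma$ is $4/27$ for $r=1$ and $r-1$ for $r\ge2$.**

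***Index Terms*—Agnostic matrix phase retrieval, warm start, query lower bound, sharp threshold**

## I. Introduction

Liu, Lu, Zhao and Wang [1] study the recovery of a low-rank matrix from independent samples
$$y_i=f(\langle M^*,X_i\rangle,\epsilon_i),\quad i\in[n],\qquad \operatorname{rank}(M^*)\le r,\quad \|M^*\|_F=1.\tag{I.1}$$
We take the $X_i$ to be $d\times d$ with i.i.d. standard Gaussian entries, independent of the noise $\epsilon_i$. STPower then alternates rank truncation with multiplication by the Stein operator
$$A(M)=\frac1n\sum_{i=1}^n y_i\big(\langle X_i,M\rangle X_i-M\big).\tag{I.2}$$
Throughout, $r$ is fixed, $d\to\infty$, $n/d\to\infty$ and $n/d^2\to0$. This is the range in which low rank promises a saving in samples.

### A. Motivation

With truncation rank $r_0$, Theorems III.2 and III.6 of [1] together ask for an initial correlation $|\langle M^{(0)},M^*\rangle|$ of order
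$$\sqrt{r_0d\log d/n}+\sqrt{r/r_0}.$$
The best choice of $r_0$ gives order $(d\log d/n)^{1/4}$. To obtain a start, [1] suggests a random matrix, a matrix with one nonzero entry, or a preliminary run with larger $r_0$.

We ask how far this hypothesis can be weakened if the truncation, the weights $y_i$ and the iteration itself may all be replaced. We keep only the feature that makes the method cheap: it uses the measurements through few matrix–vector products.

### B. Related Work

Initial conditions of the above form go back to the sparse truncated power method [2]. Balasubramanian et al. [3] use one for low-rank eigenmatrices and conjecture that finding a start involves a statistical–computational trade-off. Anchored regression [4] also relies on a start. The value of a good initial point in linear matrix sensing is studied in [5], and low-degree evidence for a gap in low-rank Gaussian mixtures is given in [6].

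The closest antecedent is due to Montanari and Richard [7], who find the side information that approximate message passing needs in tensor PCA. Our rank-one recursion has the small-overlap form of their recursion for tensors of order four. The constant $4/27$ also appears in the analysis of tensor power iteration in [8]. These thresholds concern particular algorithms and rank-one signals. Our link parameter $\lambda$ is the one governing spectral methods for unstructured phase retrieval [9].

Message passing is optimal among first-order methods with boundedly many iterations when $n$ is proportional to the dimension [10], [11]. Adaptive query lower bounds are known for PCA [12] and for tensor PCA with a uniform spike [13]. Here the correlation vanishes, $n$ is far below the dimension $d^2$, and polynomially many queries are allowed. We know of no earlier sharp warm-start threshold for (I.1).

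We borrow Gaussian conditioning from [14], orthogonalized iterations from [11], and the description-length union bound from adaptive data analysis [15]. The Chebyshev filters in our algorithm are the polynomials generated by linear message passing.

### C. Main Contributions

In the regime above, and under the link assumptions of Section II, we prove the following.

1. Below an explicit critical correlation $\omega_*\asymp\sqrt{d/n}$, there are instances on which no algorithm with $c\,d^{3/2}/(\sqrt n\log d)$ products attains correlation above $\frac32\omega_*$. No complexity conjecture is used.
2. Above $\omega_*$, boundedly many products suffice. The algorithm does not know the link or the singular values. The start may have any rank but must be independent of the samples.
3. The formula for $\omega_*$ changes form at condition number $\sqrt3$, and we compute its worst case for every rank.

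### D. Notation

We write $\omega=\sqrt{d/n}$, so that $d^{-1/2}\ll\omega\ll1$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $|v|$ is the Euclidean norm of a vector. The map $\mathcal T_k$ keeps the top $k$ singular values, and $\operatorname{nrm}(M)=M/\|M\|_F$. The dilation of $M$ is
$$\mathcal D(M)=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}.$$
Its matrix absolute value $|\mathcal D(M)|$ is block diagonal.

The polynomials $p_k$ defined by $\sum_k\theta^kp_k(x)=(1-\theta x+\theta^2)^{-1}$ are orthonormal for the semicircle law $\mu_{sc}$ on $[-2,2]$. Positive constants $c,C$ do not depend on $d$, and inequalities are meant for large $d$.

## II. Models and Algorithms

### A. Links and Product Algorithms

Let $z\sim N(0,1)$ and $y=f(z,\epsilon)$, and put
$$\lambda=\mathbb E\big(\mathbb E[z^2\mid y]-1\big)^2.$$

**Assumption II.1.** $\mathbb Ey^4<\infty$ and $\kappa:=\mathbb E[y(z^2-1)]\ne0$.

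This is the second-order condition of [1] together with a moment bound. It implies $\lambda>0$. The next assumption is used only for the lower bound.

**Assumption II.2.** (a) $\mathbb E[z\mid y]=0$.

(b) Let $\mathcal L_u$ be the law of $f(u,\epsilon)$, and let $\xi\sim N(0,1)$ be independent of $z$. For some $K_0\ge1$ and all $\delta\in(0,1)$,
$$\mathbb E\,\mathrm{TV}\big(\mathcal L_z,\mathcal L_{\sqrt{1-\delta^2}z+\delta\xi}\big)\le K_0\delta^{1/K_0}.$$

If (a) fails, the first-order Stein identity applies to a transform of $y$, and no start is needed.

Write $\mathcal X(M)=(\langle X_i,M\rangle)_{i\le n}$ and $\mathcal X^*(w)=\sum_iw_iX_i$.

**Definition II.3.** A *$T$-product algorithm* receives $M^{(0)}$ and all the responses. It adaptively requests at most $T$ exact values of $\mathcal X$ or $\mathcal X^*$ and outputs a matrix $\overline M$ with $\|\overline M\|_F=1$. Randomness and all other computation are unrestricted.

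One application of (I.2), with any reweighting of the responses, costs two products. So does one gradient of any loss $\sum_i\ell(y_i,\langle X_i,M\rangle)$.

An algorithm is in *normal form* if round $t$ queries a matrix $N_t$ and then a vector $w_t$, with both sequences orthonormal, and receives
$$\hat x_t=(I-Q_{t-1})\mathcal X(N_t),\qquad \hat Y_t=(I-P_t)\mathcal X^*(w_t).\tag{II.1}$$
Here $P_t$ and $Q_t$ project onto the spans of $N_1,\dots,N_t$ and $w_1,\dots,w_t$. The removed components can be computed from earlier answers. Thus $T$ products can be simulated by $T$ rounds in normal form.

### B. The Critical Correlation

For $\sigma_1\ge\dots\ge\sigma_r\ge0$ with $\sum_l\sigma_l^2=1$, define
$$\Gamma(\sigma)=\max_{0\le\beta\le\sigma_1^{-2}}\beta(1-\beta\sigma_r^2)^2=\begin{cases}\dfrac4{27\sigma_r^2},&\sigma_1^2\le3\sigma_r^2,\\[2mm]\dfrac1{\sigma_1^2}\Big(1-\dfrac{\sigma_r^2}{\sigma_1^2}\Big)^2,&\sigma_1^2\ge3\sigma_r^2,\end{cases}\qquad \omega_*=\sqrt{\frac{\Gamma(\sigma)\,d}{\lambda n}}.\tag{II.2}$$
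The function $\Gamma$ is continuous and at least $4/27$.

The following heuristic explains the formula. Two products turn an estimate of correlation $\alpha$ into an observation $W\approx\sqrt\beta M^*+G/\sqrt d$, where $G$ is standard Gaussian and $\beta=\lambda n\alpha^2/d$. If $\beta\sigma_1^2>1$, the top singular pair of $W$ has constant correlation with $M^*$.

For smaller $\beta$, the matrix $W$ still amplifies a start of correlation $\omega_0$. The gain is least when the start points at the weakest singular pair, and it is then $1/(1-\beta\sigma_r^2)$. This suggests the recursion
$$\beta\ \longmapsto\ \frac{\lambda n\omega_0^2}{d\,(1-\beta\sigma_r^2)^2}.$$
Started at zero, it passes $\sigma_1^{-2}$ exactly when $\omega_0>\omega_*$.

### C. Spectrum Filtering Iteration

**Definition II.4.** Given a matrix $M_1$, let $S=\mathcal D(M_1)+|\mathcal D(M_1)|\succeq0$. For $K\ge1$ and $\theta\in(0,1]$, the filter $\mathcal F_{K,\theta}(W)$ is the upper-right $d\times d$ block of $RSR$, where
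$$R=\sum_{k=0}^K\theta^kp_k(\mathcal D(W)).$$

The positivity of $S$ makes the full gain available for every start.

Fix an enumeration $\varphi_1,\varphi_2,\dots$ of the step functions with rational breakpoints and values. Below, $\operatorname{orth}$ is one Gram–Schmidt step against the earlier members of the same sequence. Degenerate normalizations are resolved arbitrarily.

**Algorithm 1** (input: the samples, $M^{(0)}$, $r$, and an integer $J\ge3$)

1. Reserve two batches of $\lfloor n/J\rfloor$ samples, with Stein operators $A_1,A_2$. Step 3 uses only the remaining $n_1$ samples.
2. Set $M_1=\operatorname{nrm}(\mathcal T_{\lceil\sqrt n\rceil}(M^{(0)}))$.
3. For each *branch*, meaning each choice of $\varphi\in\{\varphi_1,\dots,\varphi_J\}$, $K\in[J]$ and $\theta_1,\dots,\theta_J\in\{1/J,2/J,\dots,1\}$, run the following for $t=1,\dots,J$.
   - Set $N_t=\operatorname{orth}(M_t)$ and obtain $\hat x_t$ from (II.1).
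   - Set $w_t=\operatorname{orth}\big((\varphi(y_i)\hat x_{t,i})_i\big)$ and obtain $\hat Y_t$.
   - Set $W_t=d^{-1/2}\sum_{s\le t}\langle M_t,N_s\rangle\hat Y_s$ and $M_{t+1}=\operatorname{nrm}(\mathcal F_{K,\theta_t}(W_t))$.
   - Record $N_t$ and $\operatorname{nrm}(\mathcal T_1(W_t))$ as candidates.
4. Replace each candidate $N$ by $\operatorname{nrm}(\mathcal T_r(A_1N))$. Among the results, choose $N$ maximizing $\|A_2N\|$. Output $\overline M=\operatorname{nrm}(\mathcal T_r(A_2N))$.

Step 4 consists of two STPower steps. For fixed $J$, the algorithm uses boundedly many products, matrix multiplications and singular value decompositions.

## III. Theoretical Guarantees

### A. Lower Bound

**Theorem III.1.** Suppose Assumptions II.1 and II.2 hold. Fix $\sigma$ with $\sigma_r>0$ and $\varepsilon\in(0,1)$, and let $M^{(0)}=e_1e_1^\top$. There exist $c>0$ and random rank-$r$ matrices $M^*$ of unit Frobenius norm with the following properties.

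1. In probability, the singular values of $M^*$ tend to $\sigma$ and $\langle M^{(0)},M^*\rangle/\omega_*\to1-\varepsilon$.
2. Every $T$-product algorithm with
$$T\le\frac{c\,d^{3/2}}{\sqrt n\,\log d}\tag{III.1}$$
satisfies $\mathbb P\big(|\langle\overline M,M^*\rangle|\le\tfrac32\omega_*\big)\to1$, even if it knows $f$ and the law of $M^*$.

*Proof:* See Appendix B. ∎

The budget (III.1) is always much larger than $\sqrt d/\log d$. For $n=d\operatorname{polylog}d$, it is within a polylogarithmic factor of the $n$ products that reveal all the data. Since $M^{(0)}$ is fixed, the theorem also covers random starts and the staged initializations of [1], within this budget.

### B. Recovery Above the Threshold

**Theorem III.2.** Suppose Assumption II.1 holds, and fix $\varepsilon>0$. There is $J_0$, depending only on the link, $r$ and $\varepsilon$, such that the following holds for each fixed $J\ge J_0$.

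Let $M^*$ and $M^{(0)}$ be deterministic sequences of unit Frobenius norm. Suppose $\operatorname{rank}(M^*)\le r$, its top $r$ singular values tend to $\sigma$ (with $\sigma_r=0$ allowed), and
$$|\langle M^{(0)},M^*\rangle|\ge(1+\varepsilon)\omega_*.$$
Then Algorithm 1 satisfies $\min_\pm\|\overline M\pm M^*\|_F=O_p(\sqrt{d/n})$.

*Proof:* See Appendix C. ∎

### C. Sample Complexity

**Corollary III.3.** Under both assumptions, the critical correlation over all matrices of rank at most $r$ is $\sqrt{\Gamma_rd/(\lambda n)}$, where
$$\Gamma_1=4/27,\qquad \Gamma_r=r-1\quad(r\ge2).$$
At $1+\varepsilon$ times this value, Algorithm 1 succeeds on every sequence of instances. At $1-\varepsilon$ times it, some instances defeat every algorithm satisfying (III.1).

*Proof:* The value $\Gamma_1$ follows from (II.2). For $r\ge2$ and $\beta\le\sigma_1^{-2}$, put $x=\beta\sigma_r^2\in[0,1]$. Then $\beta=\beta\sum_l\sigma_l^2\le r-1+x$, so
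$$\beta(1-x)^2\le(r-1)(1+x)(1-x)^2\le r-1.$$
Equality is approached when $\sigma_1=\dots=\sigma_{r-1}$ and $\sigma_r\downarrow0$. Apply Theorem III.1 to a nearly extremal spectrum. Apply Theorem III.2 along subsequences on which the spectrum converges. ∎

Thus, in this model, a start of correlation $\omega_0$ with $d^{-1/2}\ll\omega_0\ll1$ has sample threshold $\Gamma_rd/(\lambda\omega_0^2)$.

## IV. Examples

The links $z^2+\epsilon$ and $|z|+\epsilon$ with standard Gaussian noise, both tested in [1], satisfy our assumptions. They are even, they have $\kappa=2$ and $\kappa=\sqrt{2/\pi}$ respectively, and the expectation in Assumption II.2(b) is $O(\delta)$.

TABLE I: Values of the threshold constant.

| $(\sigma_1^2,\dots,\sigma_r^2)$ | $\Gamma(\sigma)$ |
|---|---|
| $(1)$ | $4/27$ |
| $(1/r,\dots,1/r)$ | $4r/27$ |
| $(3/4,1/4)$ | $16/27$ |
| $(1-x,x)$ with $x\downarrow0$ | tends to $1$ |

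An arbitrarily small second singular value raises the sample threshold by a factor approaching $27/4$. The start can be aligned with that component, where the data barely amplify it.

## V. Concluding Remark

For fixed-rank square matrices with Gaussian measurements, the initial correlation required in [1] can be lowered to $\omega_*$. Under Assumption II.2, it cannot be lowered further within the product budget (III.1).

The lower bound does not cover algorithms with unrestricted access to the entries of the $X_i$. Assumption II.2(b) also excludes exactly noiseless links such as $y=|z|$. These cases, rectangular matrices and growing rank are not settled here.

## Appendix

### A. Two Preliminary Lemmas

**Lemma A.1.** Let $\|\tilde M\|_F^2+\delta^2=1$, $z=\mathcal X(\tilde M)+\delta\xi$ and $y_i=f(z_i,\epsilon_i)$, where $\xi\sim N(0,I_n)$ is independent of the rest. For a deterministic algorithm in normal form, put
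$$a_t=\langle\tilde M,N_t\rangle,\qquad\rho_t^2=1-\sum_{s\le t}a_s^2,\qquad\tilde M_t=(I-P_t)\tilde M.$$
As long as $\rho_t>0$, the joint law of $z$, $y$ and the answers is generated by $\zeta_0=z$ and
$$x_t=\frac{a_t\zeta_{t-1}}{\rho_{t-1}^2}+\frac{\rho_t}{\rho_{t-1}}g_t,\qquad\zeta_t=\zeta_{t-1}-a_tx_t,\qquad b_t=\frac{\langle w_t,\zeta_t\rangle}{\rho_t^2},\tag{A.1}$$
$$\hat x_t=(I-Q_{t-1})x_t,\qquad\hat Y_t=b_t\tilde M_t+\big(I-P_t-\rho_t^{-2}\tilde M_t\otimes\tilde M_t\big)^{1/2}G_t.\tag{A.2}$$
Here the $g_t\in\mathbb R^n$ and $G_t\in\mathbb R^{d\times d}$ are independent standard Gaussians, independent of $(z,y)$.

*Proof:* View $\mathcal X$ as an $n\times d^2$ matrix and append $\xi$ as a column that is never queried. Call the result $\mathcal X'$. Then $z=\mathcal X'v$ for the unit vector $v=(\tilde M,\delta)$.

Given $z$, $y$ and the past answers, $\mathcal X'$ is a Gaussian matrix conditioned on $\mathcal X'P$, $Q\mathcal X'$ and $\mathcal X'v$, where $P,Q$ are the current projectors. This follows by induction, since each query is determined by what has already been conditioned on.

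Put $v'=(I-P)v$, so that $|v'|=\rho$. The only constraint on the block $(I-Q)\mathcal X'(I-P)$ is that it sends $v'$ to $(I-Q)(z-\sum_sa_s\hat x_s)=(I-Q)\zeta$. The block is therefore distributed as
$$(I-Q)\big[\rho^{-2}\zeta v'^\top+Z(I-P-\rho^{-2}v'v'^\top)\big],$$
with $Z$ a fresh Gaussian matrix. Apply this to $N_t$, or its transpose to $w_t$, and discard the appended coordinate. ∎

**Lemma A.2.** Let $G$ be a standard Gaussian $d\times d$ matrix and $\mathsf G=\mathcal D(G/\sqrt d)$.

(a) For each polynomial $p$ and $\eta>0$, every deterministic unit vector $v$ satisfies
$$\mathbb P\Big(\Big|v^\top p(\mathsf G)v-\int p\,d\mu_{sc}\Big|>\eta\Big)\le e^{-cd}.$$

(b) If $L$ is deterministic of bounded rank and $\|L\|\to q$, then $\|L+G/\sqrt d\|$ tends in probability to $2$ for $q\le1$, and to $q+1/q$ for $q>1$.

(c) For every symmetric $\mathsf W$,
$$p_k(\mathsf W)=p_k(\mathsf G)+\sum_{i+j=k-1}p_i(\mathsf G)(\mathsf W-\mathsf G)p_j(\mathsf W).\tag{A.3}$$

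*Proof:* (a) Since $\mathbb P(\|\mathsf G\|>3)\le e^{-d/2}$, we may replace $p$ by a bounded Lipschitz function $\psi$ that agrees with it on $[-3,3]$. Orthogonal invariance and transposition show that $\mathbb E\psi(\mathsf G)$ is a multiple of $I$. The multiple tends to $\int p\,d\mu_{sc}$ by the Marchenko–Pastur law. Finally, $v^\top\psi(\mathsf G)v$ is $O(d^{-1/2})$-Lipschitz in $G$, so Gaussian concentration applies.

Part (b) is [16, Theorem 2.8 and Section 3.1]. For (c), compare coefficients of $\theta^k$ in the resolvent identity for $(1+\theta^2-\theta\mathsf W)^{-1}$. ∎

### B. Proof of Theorem III.1

The data become two independent Gaussian channels once the scalars $a_t,b_t$ are fixed in advance. We prove exponential bounds for each channel and then take a union bound over rounded values of these scalars.

By (II.2), we can fix $\beta\in(0,\sigma_1^{-2})$ with $\beta\sigma_r^2\le1/3$ and $\beta(1-\beta\sigma_r^2)^2>(1-\varepsilon)^2\Gamma(\sigma)$. Set
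$$\omega_0=(1-\varepsilon)\omega_*,\qquad\alpha_0=\frac{\omega_0}{1-\beta\sigma_r^2},\qquad B=\beta d.$$
The ratio $\lambda n\alpha_0^2/B$ is a constant below one. Fix $\tau\in(0,1)$ such that
$$(1+\tau)^{10}\lambda n\alpha_0^2\le B,\qquad\alpha:=(1+\tau)^2\alpha_0\le\tfrac32\omega_*.\tag{A.4}$$

Let $\Sigma=\operatorname{diag}(\sigma)$ and $U_0=\sqrt{\omega_0/\sigma_r}\,e_1e_r^\top\in\mathbb R^{d\times r}$. Obtain $U$ and $V$ independently by adding i.i.d. $N(0,1/d)$ entries to $U_0$. The hard instance is
$$\Theta=U\Sigma V^\top,\qquad M^*=\Theta/\|\Theta\|_F.$$
We have $U^\top U,V^\top V\to I$ in probability and $\Theta_{11}=\omega_0+O_p(\sqrt{\omega/d})$. This proves the first assertion of the theorem.

**Lemma A.3.** Let $W=\sqrt\beta\,\Theta+G/\sqrt d$, with $G$ standard Gaussian and independent of $(U,V)$. Let $P$ be a projector of rank $T=o(\omega d)$ on matrix space that depends only on $W$ and independent randomness. Then
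$$\mathbb P\big(\|P\Theta\|_F>(1+\tau)\alpha_0\big)\le e^{-c\omega d}.$$

*Proof:* Condition on the independent randomness. Choose a measurable orthonormal basis of the range of $P$ and a $\tau/4$-net of coefficient vectors, of size at most $(12/\tau)^T$. It then suffices to prove, for every measurable $M=M(W)$ with $\|M\|_F=1$, that
$$\mathbb P\big(|\langle M,\Theta\rangle|>(1+\tau/2)\alpha_0\big)\le e^{-c\omega d}.\tag{A.5}$$

Let $Z_l=(U_l,V_l)\in\mathbb R^{2d}$ stack the $l$-th columns, and define
$$H_l=(1+\beta\sigma_l^2)I-\sqrt\beta\,\sigma_l\mathcal D(W),\qquad\mu_l=H_l^{-1}\mathbb EZ_l.$$
Thus $\mu_l=0$ for $l<r$. Let $\eta>0$ be a small constant. In this proof, $C$ does not depend on $\eta$. Since $\beta\sigma_1^2<1$, the bound $\|W\|\le2+\eta$ implies $\|H_l^{-1}\|\le C$.

*Step 1: a likely event.* Let $\mathcal E$ be the event that
$$\|U^\top U-I\|\le\eta,\quad\|V^\top V-I\|\le\eta,\quad\|W\|\le2+\eta,\quad|\mu_r|^2\le(2+\eta)\alpha_0/\sigma_r.$$
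We claim that $\mathbb P(\mathcal E^c)\le e^{-cd}$.

Fix $\eta'\ll\eta$. With probability $1-e^{-cd}$, both Gram errors and both $|U^\top e_1|,|V^\top e_1|$ are at most $\eta'$. Condition on such $U,V$. Then $\Theta$ is within $O(\eta')$ in Frobenius norm of a matrix $\Theta'$ with singular values $\sigma$ and zero first row and column. Put $W'=\sqrt\beta\,\Theta'+G/\sqrt d$ and $v=(e_1,e_1)/\sqrt2$.

Lemma A.2(b) gives $\|W'\|\to2$. Since $\mathcal D(\Theta')v=0$, part (a), polarization and (A.3) give $v^\top p_k(\mathcal D(W'))v\to\mathbf 1_{k=0}$. Let $\theta=\sqrt\beta\sigma_r$, and let $\psi$ be a bounded Lipschitz function equal to $(1-\theta x+\theta^2)^{-2}$ on $[-2-\eta,2+\eta]$. Polynomial approximation yields
$$v^\top\psi(\mathcal D(W'))v\to\int\psi\,d\mu_{sc}=\frac1{1-\beta\sigma_r^2}.$$

This statistic and $\|W'\|$ are $O(d^{-1/2})$-Lipschitz in $G$, and their laws do not depend on $\Theta'$. Fixed deviations from their limits therefore have probability at most $e^{-cd}$. Replacing $W'$ by $W$ changes each by $O(\eta')$. As $\mathbb EZ_r=\sqrt{2\omega_0/\sigma_r}\,v$, the claim follows.

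*Step 2: linear statistics.* Given $(V,W)$, the matrix $U$ is Gaussian. The gradient of its log-density is $-d\,\Xi$, where
$$\Xi=U(I+\beta\Sigma V^\top V\Sigma)-\sqrt\beta\,WV\Sigma-U_0.$$
Hence, given $(V,W)$, the rows of $\Xi$ are i.i.d. $N(0,(I+\beta\Sigma V^\top V\Sigma)/d)$. Define $\Xi'$ symmetrically, conditioning on $(U,W)$. Taking $l$-th columns gives
$$H_l(Z_l-\mu_l)=(\Xi_l,\Xi'_l)+(U\pi_l,V\pi'_l),\tag{A.6}$$
where $\pi_l=\beta\Sigma(I-V^\top V)\Sigma e_l$ and $\pi_l'$ is analogous. On $\mathcal E$, both have norm at most $\beta\eta$.

For $k\ge1$ and $p\ge2$, let $\Psi$ be the supremum of
$$\big\|\,|E^\top(Z_l-\mu_l)|\,\mathbf 1_{\mathcal E}\big\|_{L^p}$$
over $l$ and over measurable $E=E(W)\in\mathbb R^{2d\times k}$ with $\|E\|\le1$. This supremum is finite.

Multiply (A.6) by $E^\top H_l^{-1}=(E_1^\top,E_2^\top)$. The terms $E_1^\top\Xi_l$ and $E_2^\top\Xi_l'$ are Gaussian under their respective conditionings, so they contribute at most $C\sqrt{(k+p)/d}$. Moreover,
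$$|E_1^\top U\pi_l|\le\beta\eta\sum_j|(E_1^\top,0)Z_j|,$$
which contributes at most $C\eta(\Psi+\sqrt\omega)$. The same holds for the $V$ term. For small $\eta$ we absorb $C\eta\Psi$ and obtain
$$\Psi\le C\big(\sqrt{(k+p)/d}+\eta\sqrt\omega\big).\tag{A.7}$$

*Step 3: bilinear statistics.* Let $m_1\ge\dots\ge m_d$ be the singular values of $M$, and put $m_{d+1}=0$. Let $E^{(k)}\in\mathbb R^{2d\times2k}$ be block diagonal, with blocks the top $k$ left and right singular vectors.

Apply Markov's inequality to (A.7) with $p=\eta^2\omega d$. On $\mathcal E$, outside probability $rde^{-p}$,
$$|E^{(k)\top}(Z_l-\mu_l)|^2\le C(k/d+\eta^2\omega)\quad\text{for all }k,l.$$
Define the seminorm $|Z|_M^2=Z^\top|\mathcal D(M)|Z\le|Z|^2$. Summation by parts gives
$$|Z_l-\mu_l|_M^2=\sum_k(m_k-m_{k+1})|E^{(k)\top}(Z_l-\mu_l)|^2\le C\big(\|M\|_*/d+\eta^2\omega\big)\le C\eta^2\omega,$$
because $\|M\|_*/d\le d^{-1/2}=o(\omega)$. Therefore
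$$|\langle M,\Theta\rangle|\le\frac12\sum_l\sigma_l|Z_l|_M^2\le\frac{\sigma_r}2\big(|\mu_r|+C\eta\sqrt\omega\big)^2+C\eta^2\omega\le(1+C\eta)\alpha_0.$$
Taking $\eta$ small proves (A.5). ∎

For the second channel, put $L=\omega^{-1/4}$ and $\tilde z_i=z_i\mathbf 1_{|z_i|\le L}$. Gaussian tails give $\mathbb E(z_i-\tilde z_i)^2=O(\omega^4)$. Hence the event $\mathcal Z=\{|z-\tilde z|^2\le\omega d\}$ has probability tending to one.

**Lemma A.4.** Run (A.1) for $T\le\omega d$ rounds with a deterministic vector $a$ satisfying $|a|\le\alpha$. Suppose the $w_t$ are orthonormal and $w_t$ depends only on $y,x_1,\dots,x_t$ and independent randomness. Then
$$\mathbb P\big(\mathcal Z\text{ and }|b|>(1+\tau)\sqrt{\lambda n}\,\alpha\big)\le e^{-\omega d}.$$

*Proof:* Note that $\sqrt n\,\alpha\asymp\sqrt d$. Recursion (A.1) implies $\zeta_s/\rho_s^2=\zeta_{s-1}/\rho_{s-1}^2-a_sg_s/(\rho_{s-1}\rho_s)$, so
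$$b_t=\frac{\langle w_t,\zeta_T\rangle}{\rho_T^2}+\sum_{s>t}\frac{a_s\langle w_t,g_s\rangle}{\rho_{s-1}\rho_s}.$$
The variables $\langle w_t,g_s\rangle$ with $t<s$ are i.i.d. standard Gaussian. The vector of sums thus has norm $O(\alpha\sqrt d)=o(\sqrt d)$ outside probability $e^{-d/2}$. Since $\rho_T\to1$, it remains to bound $|Q_T\zeta_T|$.

By induction in (A.1), the $x_s$ are independent standard Gaussian vectors, independent of $\zeta_T=z-\sum_sa_sx_s$. Let $x=\sum_sa_sx_s/|a|$, or $x=x_1$ if $a=0$. Given $y$ and all the $x_s$, the $z_i$ are independent, and the law of $z_i$ depends only on $(y_i,x_i)$. Put $\bar z=\mathbb E[\tilde z\mid y,x]$ and $u=\bar z-|a|x$. Then
$$|Q_T\zeta_T|\le|z-\tilde z|+|Q_T(\tilde z-\bar z)|+|u|.\tag{A.8}$$

The first term is $o(\sqrt d)$ on $\mathcal Z$. By Hoeffding's inequality and a $1/2$-net, the second exceeds $\eta\sqrt d$ with probability at most $5^Te^{-\eta^2d/(8L^2)}$. This is $o(e^{-\omega d})$ for every fixed $\eta>0$.

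For the third term, work with one coordinate. Let $m(s)=\mathbb E\operatorname{Var}(z\mid y,\sqrt sz+g)$, with $g$ an independent standard Gaussian. By [17],
$$m'(s)=-\mathbb E\big[\operatorname{Var}(z\mid y,\sqrt sz+g)^2\big],\qquad s>0.$$
Assumption II.2(a) gives $m(0)=1$. Also,
$$-m'(s)\le\mathbb E\big(\mathbb E[z^2\mid y,\sqrt sz+g]\big)^2\longrightarrow1+\lambda\qquad(s\downarrow0).$$
To justify the limit, approximate $z^2$ in $L^2$ by bounded functions and use that $(z,y,\sqrt sz+g)$ tends to $(z,y,g)$ in total variation. The same argument shows that $m$ is continuous at zero. Consequently,
$$\mathbb E\big(\mathbb E[z-|a|x\mid y,x]\big)^2=1-|a|^2-m\Big(\frac{|a|^2}{1-|a|^2}\Big)\le(\lambda+o(1))\alpha^2.$$
Truncation changes the $L^2$ norm by $O(\omega^2)$, so $\mathbb Eu_i^2\le(\lambda+o(1))\alpha^2$.

Take $\vartheta=\omega^{3/4}$ and use $|u_i|\le L+\alpha|x_i|$. When $\alpha|x_i|\le L$, we have $e^{\vartheta u_i^2}=1+o(1)$. Otherwise $|u_i|\le2\alpha|x_i|$, and this case contributes $o(\alpha^2)$ to $\mathbb E[u_i^2e^{\vartheta u_i^2}]$. Thus
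$$\mathbb Ee^{\vartheta u_i^2}\le1+\vartheta(\lambda+o(1))\alpha^2.$$
The $u_i$ are independent, so $|u|^2\le(1+\tau)\lambda n\alpha^2$ outside probability $e^{-c\vartheta d}=o(e^{-\omega d})$. Insert these bounds into (A.8) with $\eta$ small. ∎

*Proof of Theorem III.1, second assertion:* Fix the algorithm's random seed and put it in normal form. Add a final round that queries its output, and call the total number of rounds $T$. We show that $T\le c\,\omega d/\log d$ is insufficient.

*Step 1: smoothing.* Let $\delta=d^{-3K_0}$ and $\tilde M=\sqrt{1-\delta^2}M^*=\nu\Theta$, which defines $\nu$. Generate the responses as in Lemma A.1. By Assumption II.2(b), this changes the joint law of $(\Theta,\mathcal X,y)$ by at most $nK_0d^{-3}=o(1)$ in total variation. Call this the real experiment. In it, $(z,y)$ is independent of $\Theta$.

*Step 2: ideal experiments.* A *code* is a pair
$$(\hat a,\hat c)\in(d^{-10}\mathbb Z)^T\times\mathbb Z^T,\qquad|\hat a|\le\alpha,\quad|\hat c|^2\le B.$$
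There are at most $d^{12T}$ codes.

The ideal experiment for a code draws $(\Theta,z,y)$ from the same law and runs the same algorithm. It generates $x_t$ by (A.1) with $\hat a$ in place of $a$, and gives the answers
$$\hat x_t=(I-Q_{t-1})x_t,\qquad\hat Y_t=(I-P_t)(\hat c_t\Theta+G_t).$$
Now $(z,y,x_1,\dots,x_T)$ is independent of $(\Theta,G_1,\dots,G_T)$. Since $|\hat c|^2\le\beta d$, the matrices $\hat c_t\Theta+G_t$ can be simulated from the observation $W$ of Lemma A.3 and independent noise. Lemmas A.3 and A.4 therefore apply in every ideal experiment.

*Step 3: the first violation.* In the real experiment, call $N_t$ a violation if $\|P_t\Theta\|_F>(1+\tau)\alpha_0$. Call $w_t$ a violation if $|(b_1,\dots,b_t)|>\sqrt B/(1+\tau)$.

Call a history *regular* if $\mathcal Z$ holds, $(1+\tau)^{-1}\le\|\Theta\|_F\le2$, $|z|\le2d$, and all its answers have norm at most $3d$. The full history is regular with probability tending to one, since $\mathbb P(\|\mathcal X\|\le3d)\to1$.

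Consider a regular history stopped at its first violation, before that query is answered. For each answered query, round $a_s$ toward zero in $d^{-10}\mathbb Z$, or $\nu b_s$ toward zero in $\mathbb Z$, as appropriate. Pad with zeros. Since $\nu\le1+\tau$, the result is a code. We compare the real density of the stopped history with its ideal density under this code.

An answer $\hat x_t$ is conditionally Gaussian on the range of $I-Q_{t-1}$. Its mean and variance per coordinate are
$$\frac{a_t}{\rho_{t-1}^2}(I-Q_{t-1})\Big(z-\sum_{s<t}a_s\hat x_s\Big),\qquad\frac{\rho_t^2}{\rho_{t-1}^2}\in[1/2,1].$$
The mean has norm $O(d^{3/2})$, as $T\le d$. Rounding changes the mean by $O(d^{-7})$ and the variance by $O(d^{-9})$. The density ratio at an answer of norm at most $3d$ is therefore at most $e$.

For an answer $\hat Y_t$, the two Gaussian laws differ only along $\tilde M_t$. In that direction their means differ by at most $\|\Theta\|_F\le2$, and their variances are $\delta^2/\rho_t^2$ and $1$. The density ratio is at most
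$$\frac{\rho_t}\delta\exp\Big(\frac2{1-\delta^2/\rho_t^2}\Big)\le\frac{e^3}\delta.$$
The ratio for the whole stopped history is thus at most $(e^4/\delta)^T$.

*Step 4: the union bound.* A violation by $N_t$ has ideal probability at most $e^{-c\omega d}$, by Lemma A.3.

For a violation by $w_t$, observe that $b_s=\rho_s^{-2}\langle w_s,z-\sum_{j\le s}a_j\hat x_j\rangle$ changes by $O(d^{-7})$ under rounding. By (A.4), the ideal vector $b$ then has norm at least
$$\sqrt B/(1+\tau)-1>(1+\tau)\sqrt{\lambda n}\,\alpha.$$
Together with $\mathcal Z$, this has ideal probability at most $e^{-\omega d}$, by Lemma A.4.

Summing over codes and stopping positions gives
$$\mathbb P(\text{some violation})\le o(1)+2Td^{12T}(e^4/\delta)^Te^{-c\omega d}.$$
This tends to zero when $T\log d$ is at most a small enough multiple of $\omega d=d^{3/2}/\sqrt n$. On a regular history without violations,
$$|\langle\overline M,M^*\rangle|\le\|P_T\Theta\|_F/\|\Theta\|_F\le\alpha\le\tfrac32\omega_*.\qquad∎$$

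### C. Proof of Theorem III.2

Replacing $M^*$ by $-M^*$ and $f(z,\epsilon)$ by $f(-z,\epsilon)$ if necessary, assume that the initial correlation is positive. Step 2 of the algorithm loses at most $\sqrt r\,n^{-1/4}=o(\omega)$ of it. Hence $M_1$ has rank $o(d)$ and
$$\omega_1:=\langle M_1,M^*\rangle\ge(1+\varepsilon-o(1))\omega_*.\tag{A.9}$$

Fix a branch with $\mathbb E[\varphi(y)(z^2-1)]>0$. Rescaling $\varphi$ does not affect the algorithm, so assume $\mathbb E\varphi(y)^2=1$ and write $\sqrt{\lambda'}=\mathbb E[\varphi(y)(z^2-1)]$.

For a constant $\Lambda$, let $\mathcal A$ be the event that all candidates of this branch have correlation at most $\Lambda\omega$ in absolute value. Estimates "on $\mathcal A$" refer to errors multiplied by $\mathbf 1_{\mathcal A}$. We use Lemma A.1 with $\delta=0$.

**Lemma A.5.** On $\mathcal A$, for each $t\le J$,
$$W_t=q_tM^*+d^{-1/2}\sum_{s\le J}\gamma_sG_s+\Delta,\qquad|\gamma|=1,\quad\|\Delta\|_F=O_p(\omega),\tag{A.10}$$
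where $\gamma$ is random and $q_t=\sqrt{\lambda'n_1/d}\,\langle M_t,M^*\rangle+o_p(1)$.

*Proof:* On $\mathcal A$, every $a_s$ is $O(\omega)$. Recursion (A.1) gives
$$x_t=g_t+a_tz+O_p(\omega\sqrt d),\qquad\zeta_t=z-\sum_{s\le t}a_sg_s+O_p(\omega\sqrt d),$$
with errors measured in Euclidean norm.

Assume inductively that $|Q_{t-1}z|=O_p(\sqrt d)$. Since $|Q_{t-1}g_t|=O_p(1)$, we get $\hat x_t=g_t+a_tz+o_p(\sqrt d)$.

Let $v_s=n_1^{-1/2}(\varphi(y_i)\hat x_{s,i})_i$. By the law of large numbers, the Gram matrix of $v_1,\dots,v_t$ tends to $I$. Therefore $w_t=v_t+\sum_{s\le t}o_p(1)v_s$. Using also $\sum_i\varphi(y_i)g_{s,i}z_i=O_p(\sqrt n)$, we obtain, for $s,j\le t$,
$$\langle v_s,z\rangle=\sqrt{n_1}\,a_s\mathbb E[\varphi z^2]+o_p(\sqrt d),\qquad\langle v_s,g_j\rangle=\sqrt{n_1}\big(\mathbf 1_{s=j}\mathbb E\varphi+o_p(1)\big).$$
This closes the induction and shows that $b_t=\sqrt{\lambda'n_1}\,a_t+o_p(\sqrt d)$.

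By (A.2), $b_tM^*+G_t-\hat Y_t$ is the sum of $b_tP_tM^*$ and the projection of $G_t$ onto $\operatorname{span}(M^*,N_1,\dots,N_t)$. Its Frobenius norm is $O_p(\omega\sqrt d)$. Sum with the weights $\gamma_s=\langle M_t,N_s\rangle$. ∎

Suppose for now that $\sigma_r>0$. Let $v$ range over $2r$ orthonormal eigenvectors of $\mathcal D(M^*)$ with nonzero eigenvalues $\nu_v$. Define
$$s^\pm=\frac12\sum_{\pm\nu_v>0}|\nu_v|\,v^\top Sv,\qquad s=s^++s^-,\qquad h(x)=\sum_{k=0}^Kx^k.$$
Then $s^\pm\ge0$ and $\omega_1=s^+-s^-$. In particular, $s\ge c\omega$ and $v^\top Sv=O(s)$.

**Lemma A.6.** Let $W$ have the form (A.10), with arbitrary dependence among its random terms and with $0\le q\le\sigma_1^{-1}+o_p(1)$. Then $F=\mathcal F_{K,\theta}(W)$ satisfies $\|F\|_F=O_p(1)$ and
$$\langle F,M^*\rangle\ge h(\theta q\sigma_r)^2s^+-s^--o_p(s).\tag{A.11}$$
If $s\to0$, then $\|F\|_F=h(\theta^2)+o_p(1)$.

*Proof:* We have $\|S\|_F=2$ and $\|R\|=O_p(1)$, which gives the first claim. Removing $\Delta$ changes $R$ by $O_p(\omega)=o_p(\sqrt s)$ in operator norm. This is absorbed by the errors below, so we take $\Delta=0$.

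Put $\mathsf G=\mathcal D(d^{-1/2}\sum_j\gamma_jG_j)$ and $\mathsf W=\mathcal D(W)$. Let $\Pi$ project onto the range of $|\mathcal D(M_1)|$. For $i\ge1$, eigenvectors $v,v'$ and any fixed polynomial $p$, we claim that
$$v'^\top p_i(\mathsf G)v=o_p(1),\qquad|S^{1/2}p_i(\mathsf G)v|=o_p(\sqrt s),\qquad\Big\|\Pi\Big(p(\mathsf G)-\int p\,d\mu_{sc}\Big)\Pi\Big\|=o_p(1).\tag{A.12}$$

First fix $\gamma$. The first and third bounds follow from Lemma A.2(a), by polarization and by a net of size $e^{o(d)}$ respectively.

For the second, it suffices to treat $(u,0)$ with $u$ a left singular vector of $M^*$, the right ones being symmetric. The vector $p_i(\mathsf G)(u,0)$ has component $o_p(1)$ along $(u,0)$. Its remainder has norm $O_p(1)$ and is rotation invariant in a subspace of dimension at least $d-1$. The quadratic form of $S$ at this remainder is thus $O_p(\operatorname{Tr}S/d)=O_p(d^{-1/2})=o_p(s)$.

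Before norms are taken, the expressions in (A.12) are polynomials of bounded degree in $\gamma\in\mathbb R^J$. By interpolation, their suprema over the unit sphere are at most a constant times their maxima over a fixed finite subset. Hence (A.12) also holds for random $\gamma$.

Induction in (A.3) now gives $v'^\top p_k(\mathsf W)v=(q\nu_v)^k\mathbf 1_{v=v'}+o_p(1)$. Substituting this back into (A.3) and using (A.12), we find
$$S^{1/2}Rv=h(\theta q\nu_v)S^{1/2}v+o_p(\sqrt s).$$
Therefore
$$\langle F,M^*\rangle=\frac12\sum_v\nu_v|S^{1/2}Rv|^2=\frac12\sum_v\nu_vh(\theta q\nu_v)^2v^\top Sv+o_p(s).$$
The function $h$ increases on $[0,\infty)$ and takes values in $[0,1]$ on $[-1,0]$. This proves (A.11).

Now let $s\to0$, and put $R_\pm=\sum_{k\le K}(\pm\theta)^kp_k(\mathsf G)$. By (A.3) and (A.12), $\|S(R-R_+)\|_F=o_p(1)$. Let $D=\operatorname{diag}(I,-I)$, so that $DR_+=R_-D$. Then
$$\|F\|_F^2=\tfrac14\operatorname{Tr}\big[S(R_+^2+R_+R_-D)\,S\,(R_+^2-R_+R_-D)\big]+o_p(1).$$
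We have $S=\Pi S\Pi$ and $D\Pi=\Pi D$. By (A.12) and orthonormality of the $p_k$, we may replace $R_+^2$ by $h(\theta^2)I$ and $R_+R_-$ by $h(-\theta^2)I$. Since $\operatorname{Tr}S^2=4$ and $SDSD=0$, the result is $h(\theta^2)^2+o_p(1)$. ∎

*Proof of Theorem III.2:*

*Step 1: choosing a branch.* The step functions $\varphi_i$ are dense in $L^2$ of the law of $y$. For large $J$, some $\varphi\in\{\varphi_1,\dots,\varphi_J\}$ therefore has
$$\lambda'(1-2/J)(1+\varepsilon)>\lambda.\tag{A.13}$$
Put $\chi=(1+\varepsilon)^{1/4}$ and $\ell_1=\sqrt{(1+\varepsilon)\Gamma(\sigma)}$.

Consider the compact set of pairs $(\sigma,q)$ with $\sqrt{\Gamma(\sigma)}\le q\le1/\sigma_1$. On this set, the continuous functions $\ell_1h(q^2\sigma_r^2)/q$ increase with $K$ to a limit of at least $\chi^2$, by (II.2). By compactness, for some $K$ they exceed $\chi$ everywhere. Approximating $q\sigma_r$ by a grid point, for large $J$ every such pair admits a grid value $\theta$ with
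$$\ell_1\frac{h(\theta q\sigma_r)^2}{h(\theta^2)}>\chi q.\tag{A.14}$$

Let $\ell_t=\chi^{t-1}\ell_1$, and let $t_*$ be the first index with $\ell_t>1/\sigma_1$. Since $\Gamma\ge4/27$ and $\sigma_1\ge r^{-1/2}$, we have $t_*\le J$ for large $J$. For $t<t_*$, choose $\theta_t$ by (A.14) with $q=\ell_t$. None of the requirements on $J$ depends on $\sigma$.

*Step 2: $\mathbb P(\mathcal A)\to0$ for every $\Lambda$.* We work on $\mathcal A$. Lemma A.2(b) holds uniformly over bounded $q$ and unit $\gamma$ in (A.10), because the norm is $O_p(1)$-Lipschitz in these parameters. For the candidate $N=\operatorname{nrm}(\mathcal T_1(W_t))$,
$$\|W_t\|=\langle N,W_t\rangle\le|q_t|\Lambda\omega+2+o_p(1).$$
It follows that
$$|q_t|\le1/\sigma_1+o_p(1).\tag{A.15}$$

By (A.9), (A.13) and Lemma A.5, $q_1\ge\ell_1$ outside probability $o(1)$. If $t_*=1$, this is incompatible with (A.15), and we are done. That case includes $\sigma_r=0$.

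Otherwise $\sigma_r>0$. Pass to a subsequence on which $s/\omega$ either diverges or stays bounded.

If it diverges, then $h(\theta_1q_1\sigma_r)\ge1+c$ and Lemma A.6 show that $\langle M_2,M^*\rangle/\omega$ diverges in probability. But $M_2$ lies in the span of $N_1,N_2$, so this ratio is at most $\sqrt2\Lambda$ on $\mathcal A$.

If it stays bounded, Lemmas A.5 and A.6 give
$$q_{t+1}\ge\ell_1\frac{h(\theta_tq_t\sigma_r)^2}{h(\theta_t^2)}-o_p(1)$$
whenever $q_t\ge0$. By (A.14) and induction, $q_{t_*}\ge\ell_{t_*}>1/\sigma_1$ outside probability $o(1)$. This again conflicts with (A.15).

Thus $\mathbb P(\mathcal A)\to0$ in all cases. The largest absolute correlation of a candidate, divided by $\omega$, tends to infinity in probability.

*Step 3: the two STPower steps.* For a unit-norm matrix $N$ independent of batch $j$,
$$\|A_jN-\kappa\langle N,M^*\rangle M^*\|=O_p(\omega).\tag{A.16}$$
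Indeed, the component of $A_jN$ in $\operatorname{span}(N,M^*)$ is an average with mean $\kappa\langle N,M^*\rangle M^*$ and variance $O(1/n)$, as $\mathbb Ey^4<\infty$. The orthogonal component is, conditionally, a projected standard Gaussian matrix multiplied by $O_p(n^{-1/2})$.

For any $Y$ and any $Y_0$ of rank at most $r$, we have $\|\mathcal T_r(Y)-Y_0\|_F\le2\sqrt{2r}\,\|Y-Y_0\|$. After the first batch, some candidate therefore has absolute correlation $1-o_p(1)$.

There are boundedly many candidates, and by (A.16) each satisfies $\|A_2N\|=|\kappa|\sigma_1|\langle N,M^*\rangle|+o_p(1)$. The selected one thus also has absolute correlation $1-o_p(1)$. A last application of (A.16) and the truncation bound gives error $O_p(\omega)$. ∎
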